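\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\g}{\mathbf{g}}
\newcommand{\PNE}{\mathit{PNE}_{\mathbf{g}}^{+}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Games on Social Networks: Counting the Topologies that Satisfy Goyal's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the local public goods game of Bramoull\'e and Kranton, Goyal asked for a pure Nash equilibrium in which a player with more neighbors never earns less. Kakhbod and Teneketzis found topologies that have none. We ask how many topologies have one, and what they look like. Among all topologies on $n$ labelled players, their proportion is asymptotic to
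\[
\tfrac{2}{27}(2\pi)^{3/4}e^{-4/\pi}\;n^{13/4}\,(3/8)^n\,e^{\sqrt{8n/\pi}}.
\]
In almost all of them the equilibrium with this property is unique, and exactly three players exert effort in it. When links form independently with any fixed probability $p\in(0,1)$, we find the exact exponential rate and show that three is replaced by $\lfloor 1/p\rfloor+1$.
\end{abstract}

\section{Introduction-Motivation}
In the model of Bramoull\'e and Kranton (2007), players collect costly information and share it with their neighbors. Links are free and bring benefits, so one expects well-connected players to be better off. Galeotti et al.\ (2010) prove results of this kind when players know their own degree and have only statistical knowledge of the rest of the network. Goyal (2007, pg.\ 39) asked whether, when the network is known, some pure equilibrium always ranks payoffs by degree. Kakhbod and Teneketzis (2011) answered negatively with a family of trees, and left open which topologies admit such an equilibrium. Later work on the equilibria of this game, such as Pandit and Kulkarni (2018), treats aggregate effort and welfare. We know of no earlier estimate of the size of this class of topologies.

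In this paper we count the class asymptotically and describe almost all of its members, in the spirit of the count of triangle-free graphs by Erd\H{o}s, Kleitman and Rothschild (1976). The class turns out to be exponentially small, so almost every network is a counterexample. Its obvious members, such as regular networks and stars, are not representative. In a typical member the three least connected players collect all the information, and nearly everyone else is linked to one or two of them.

Section~\ref{model} gives the model and the two theorems, and Section~\ref{prelim} collects tools. Section~\ref{many} deals with equilibria in which many players exert effort, and Section~\ref{few} compares the remaining ones. Section~\ref{count} carries out the count. Section~\ref{end} discusses what remains open.

\section{The Model and the Counting Problem}\label{model}
A topology $\g$ is a simple graph on the set of players $\mathcal N=\{1,\dots,n\}$. We write $A$ for its adjacency matrix, $N_i$ for the set of neighbors of $i$, and $d_i=|N_i|$. Player $i$ chooses an effort $s_i$ and receives
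\[
\Pi_i(s|\g)=f\Big(s_i+\sum_{j\in N_i}s_j\Big)-\mathbf c\,s_i ,
\]
where $f(0)=0$, $f'>0$, $f''<0$, and $f'(\delta)=\mathbf c$ for some $\delta>0$. Efforts range over a compact interval of $\mathbb R_+$ containing $[0,\delta]$. A player with $s_i>0$ is a \emph{contributor}. A pure Nash equilibrium $s$ is \emph{monotone} if
\[
d_i>d_j\ \Longrightarrow\ \Pi_i(s|\g)\ge\Pi_j(s|\g)\qquad\text{for all }i,j\in\mathcal N .
\]
The set of monotone equilibria is $\PNE$.

Let each link be present independently with probability $p$, and put $P_n(p)=\Prob(\PNE\ne\emptyset)$. Thus $P_n(1/2)$ is a proportion of all $2^{\binom n2}$ topologies.

\medskip
\textbf{The Counting Problem}: \emph{How large is $P_n(p)$, and what does a typical topology with $\PNE\neq\emptyset$ look like?}
\medskip

Set $q=1-p$, $r=\lfloor 1/p\rfloor+1$, and
\[
\rho=\begin{cases} r\,p\,q^{r-1}, & p\le 2/3,\\ p^{2p}(2q)^{2q}, & p>2/3.\end{cases}
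\]

\begin{theorem}\label{thm1}
Fix $p\in(0,1)$. As $n\to\infty$, $P_n(p)=(\rho+o(1))^n$. Conditionally on $\PNE\ne\emptyset$, with probability tending to one, $\PNE$ has exactly one element. In it, $r$ pairwise unlinked players exert effort $\delta$ and all others exert none.
\end{theorem}

\begin{theorem}\label{thm2}
As $n\to\infty$,
\[
P_n(1/2)\sim\tfrac{2}{27}(2\pi)^{3/4}e^{-4/\pi}\;n^{13/4}\,(3/8)^n\,e^{\sqrt{8n/\pi}}.
\]
Let $\g$ be uniform among the topologies with $\PNE\ne\emptyset$, and consider the three contributors given by Theorem~\ref{thm1}.
\begin{itemize}
\item[(i)] The fractions of players linked to exactly one and to exactly two contributors both tend to $1/2$ in probability. For each integer $z\ge0$, the probability that exactly $z$ players are linked to all three tends to $\frac23\,3^{-z}$.
\item[(ii)] With probability tending to one, every non-contributor has degree $n/2+O(n^{0.6})$. For the contributors, the three numbers $(n/2-d_i)/n^{3/4}$ converge jointly in distribution to the same variable $\frac16(2\pi)^{-1/4}|\chi|$, where $\chi$ is standard normal.
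\end{itemize}
\end{theorem}

The number $r$ can be explained informally. The least unlikely way for payoffs to respect degrees is for most of them to be tied, and ties are likelier when there are few contributors. But the contributors must reach everybody while having the lowest degrees, which are at most about $pn$.

\section{Preliminaries}\label{prelim}
We rescale effort so that $\delta=1$, and write $y=As$. The indicator vector of a set $S$ is $\one_S$. Throughout, $p$ is fixed and $n$ is large. The positive constants $c,C$ may depend on $p$ and may change from line to line.

A profile is an equilibrium if and only if
\begin{equation}\label{br}
s_i=\max(1-y_i,0)\qquad\text{for all }i
\end{equation}
(Bramoull\'e and Kranton (2007)). A family of points in the plane is a \emph{chain} if any two of them are comparable coordinatewise.

\begin{lemma}\label{chain}
An equilibrium is monotone if and only if the points $(d_i,y_i)$ form a chain. In that case the players can be ordered so that degree is nondecreasing and effort is nonincreasing. In particular, no contributor has a larger degree than a non-contributor.
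\end{lemma}
\begin{proof}
By \eqref{br}, the payoff of $i$ is $f(1)-\mathbf c(1-y_i)$ if $y_i\le1$, and $f(y_i)$ if $y_i\ge 1$. This is strictly increasing in $y_i$. For the second claim, order the players along the chain and use \eqref{br}.
\end{proof}
The last assertion is Lemma 2 of Kakhbod and Teneketzis (2011).

There may be a continuum of monotone equilibria. By Lemma~\ref{chain}, $\PNE$ is the union over $S\subseteq\mathcal N$ of the polytopes defined by
\[
s\ge0,\quad s_i+y_i=1\ (i\in S),\quad s_i=0,\ y_i\ge1\ (i\notin S),\quad y_i\ge y_j\ (d_i>d_j).
\]
Call the vertices of these polytopes \emph{basic} equilibria. If $\PNE\neq\emptyset$, there is a basic equilibrium. If there is only one, then $|\PNE|=1$.

\begin{lemma}\label{basic}
Let $s$ be basic, with set of contributors $S$. Let $A_S$ be the adjacency matrix induced on $S$, and let $\nu$ be the nullity of $I+A_S$. Then $s$ is the only vector vanishing off $S$ that satisfies $(I+A_S)s_S=\one$ and a certain list of $\nu$ equations of the form $y_i=1$ or $y_i=y_j$. In particular, for each $k=|S|$, the vector $s_S$ belongs to a finite set that depends only on $k$.
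\end{lemma}
\begin{proof}
A vertex is determined by its tight constraints. Once its zero coordinates are deleted, these constraints have the stated forms, and $\nu$ of them complete the rank of $I+A_S$. All coefficients lie in $\{0,\pm1\}$.
\end{proof}

Besides the inequalities of Hoeffding and Berry--Esseen, we use three known facts.

First, let $F_1,\dots,F_m\ge0$ be functions of independent variables, each variable entering at most two of them. The inequality of Finner (1992) gives
\begin{equation}\label{finner}
\E\prod_iF_i\le\prod_i\big(\E F_i^2\big)^{1/2}.
\end{equation}
This applies whenever $F_i$ depends only on the links at player $i$.

Second, put $b_k(a)=\binom ka p^aq^{k-a}$ and $M_k=\max_ab_k(a)\le C/\sqrt k$. Since $b_{k+1}(a)=p\,b_k(a-1)+q\,b_k(a)$, we have $M_{k+1}\le M_k$, strictly if $b_k$ has only one mode. Given $k$ positive weights, the subsets with a prescribed total weight form an antichain. If $\alpha_a$ is the fraction of $a$-element subsets that belong to it, the LYM inequality (Lubell (1966)) states that
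\begin{equation}\label{lym}
\sum_a\alpha_a\le1 .
\end{equation}
Hence a subset that contains each element independently with probability $p$ has the prescribed weight with probability at most $M_k$.

Third, for each $\eta>0$ there is $\Gamma\ge1$ such that the operator norm satisfies
\begin{equation}\label{norm}
\Prob\big(\|A-p\one\one^{\top}\|>\Gamma\sqrt n\big)\le\eta^n .
\end{equation}
Indeed, $\|A-\E A\|$ is at most twice the maximum of $|x^\top(A-\E A)x|$ over a $1/4$-net of the unit sphere with at most $9^n$ points, and Hoeffding's inequality applies at each point.

We also need two estimates for sums of independent indicators.

\begin{lemma}\label{tail}
Let $B\sim\Bin(N,p)$ with $N$ large. For all integers $t$ and $1\le l\le N^{1/4}$,
\[
\Prob(t\le B<t+l)\le ClN^{-1/3}\,\Prob(B\ge t+l)+e^{-N^{1/3}} .
\]
The mirror inequality holds for the lower tail.
\end{lemma}
\begin{proof}
If $t\ge pN+N^{2/3}$, use Hoeffding's inequality. Otherwise, note that $b_N(a+1)/b_N(a)\ge1-CN^{-1/3}$ for $0\le a\le pN+2N^{2/3}$. So each of the $\lceil N^{1/3}\rceil$ integers starting at $t+l$ is at least $c$ times as likely as any integer in $[t,t+l)$. For the lower tail, consider $N-B$.
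\end{proof}

\begin{lemma}\label{ball}
Let $\xi_j,\xi_j'$ $(1\le j\le N)$ be independent indicators with mean $p$, and let $v_j,v_j'$ be real numbers. Put
\[
B=\sum_j(\xi_j+\xi'_j),\qquad Y=\sum_j(v_j\xi_j+v'_j\xi'_j),\qquad Q=\sum_j\min\{1,(v_j-v_j')^2\}.
\]
If $Q>0$, then for every finite set $J$ of integers, every function $\psi$ and every $b\ge1$,
\[
\Prob\big(B\in J,\ |Y-\psi(B)|\le b\big)\le \frac{Cb|J|}{\sqrt{NQ}}+e^{-cQ}.
\]
\end{lemma}
\begin{proof}
Condition on all the sums $\xi_j+\xi'_j$, which determine $B$. Let $Q'$ be the part of $Q$ that comes from pairs with sum $1$. By Hoeffding's inequality, $Q'\ge pqQ$ except with probability $e^{-cQ}$. Conditionally, $Y$ is a constant plus $\sum\pm(v_j-v'_j)/2$ over these pairs, with independent fair signs.

This sum lies in a given interval of length $2b$ with probability at most $Cb/\sqrt{Q'}$. If at least $Q'/2$ of its pairs have $|v_j-v'_j|\ge1$, this is the Littlewood--Offord inequality of Erd\H{o}s (1945). If not, the other pairs have total variance at least $Q'/8$, and we apply the Berry--Esseen inequality to them. Finally, $\Prob(B\in J)\le C|J|/\sqrt N$.
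\end{proof}

\section{Equilibria with Many Contributors}\label{many}

\begin{proposition}\label{bounded}
For every $\eta>0$ there is $K=K(p,\eta)$ such that the probability that some basic equilibrium has more than $K$ contributors is $O(\eta^n)$.
\end{proposition}

\begin{proof}
Take $\Gamma$ from \eqref{norm}. Let $K$ and $L\ge50$ be large integers. Consider a basic equilibrium $s$ whose set of contributors $S$ has size $k>K$. Order the players as in Lemma~\ref{chain}, and let $\mu$ be the effort of the $\lceil n/2\rceil$-th player. There are three cases.

\medskip\noindent$\bullet$ \textbf{Case 1}: $k\le0.9n$.

A symmetric matrix of order $k$ and nullity $\nu$ has a nonsingular principal submatrix of order $k-\nu$. The complementary principal block is determined by the other entries, because the Schur complement vanishes. So the probability that some $I+A_S$ has nullity above $n^{2/3}$ is at most $3^ne^{-cn^{4/3}}$. We may therefore assume $\nu\le n^{2/3}$.

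Let $W$ be the set of integers within $K^{1/6}\sqrt n$ of $p(n-1)$. Let $W'\subseteq W$ consist of those that occur as degrees of non-contributors. We record $S$, the equations of Lemma~\ref{basic}, the set $W'$, and for each $t\in W'$ a non-contributor whose value of $y$ is largest among non-contributors of degree $t$. Call that value $\theta_t$. There are at most $2^ne^{o(n)}$ records.

Fix a record. Condition on the links inside $S$, and on the links between $S$ and the $O(n^{2/3})$ other players named in the record. These links determine $s$ and the numbers $\theta_t$. We may assume that $s$ is positive on $S$ and that $\theta_t$ is nondecreasing in $t$, since otherwise the record cannot occur. Put $I_t=[\theta_{t^-},\theta_t]$, where $t^-$ precedes $t$ in $W'$. The first interval is taken to be unbounded below.

By Lemma~\ref{chain}, each unnamed player $i\notin S$ must satisfy the event
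\[
\mathcal A_i=\{d_i\notin W\}\cup\bigcup_{t\in W'}\{d_i=t,\ y_i\in I_t\}.
\]
No link at $i$ has been revealed. The number of neighbors of $i$ outside $S$ is $\Bin(n-k-1,p)$ and is independent of the links from $i$ to $S$. Also, \eqref{lym} gives $\sum_t\Prob(y_i\in I_t)\le1+|W|M_k$. Using Chebyshev's inequality for $\{d_i\notin W\}$, we obtain
\[
\Prob(\mathcal A_i)\le K^{-1/3}+\frac C{\sqrt n}\,(1+|W|M_k)\le CK^{-1/3}.
\]
There are at least $n/11$ such players. By \eqref{finner}, the sum over all records is at most $2^ne^{o(n)}(CK^{-1/3})^{n/22}$. This is below $\eta^n$ if $K$ is large.

\medskip\noindent$\bullet$ \textbf{Case 2}: $k>0.9n$, and fewer than $L^2$ efforts differ from $\mu$.

Here $\mu>0$. A player with effort $\mu$ satisfies $\mu+\mu d_i+\sum_{j\in N_i}(s_j-\mu)=1$. Her degree is thus determined by her links to the players whose effort differs from $\mu$. So $\g$ has at most $b=L^2+2^{L^2}$ distinct degrees. By \eqref{finner}, this has probability at most $n^b(Cb/\sqrt n)^{n/2}\le\eta^n$.

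\medskip\noindent$\bullet$ \textbf{Case 3}: $k>0.9n$, and at least $L^2$ efforts differ from $\mu$.

We may assume $\|A-p\one\one^\top\|\le\Gamma\sqrt n$. We round $s$ and take a union bound, as is done for the invertibility of random matrices (Rudelson and Vershynin (2008)). Pairing columns so as to keep row sums fixed is also a known device in that subject; see Cook (2017). The gain here comes from monotonicity: a single integer vector encodes both the rounded efforts and the rounded degrees, while each player must satisfy two constraints. In this case $c$ and $C$ may depend on $\Gamma$, but not on $L$.

\emph{Rounding.} By continuity there is $\tau>0$ such that $z=(s-\mu\one)/\tau$ satisfies
\[
\sum_j\min(1,z_j^2)=L^2 .
\]
Let $u_j$ be $z_j$ clipped to $[-1,1]$, and let $w_j$ be $\sqrt n\,u_j$ rounded toward zero to an integer. Put $H=\{j:|z_j|>1\}$, so that $|H|\le L^2$. Define $v_j=z_j$ on $H$ and $v_j=w_j/\sqrt n$ off $H$. The error $\varepsilon=z-v$ has $\|\varepsilon\|_2\le1$. Round the degrees by setting
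\begin{equation}\label{ell}
\ell_i=\big\lfloor L(d_i-pn)/\sqrt n\big\rfloor .
\end{equation}

Let $V^+$ and $V^-$ be the first and the last $\lceil n/20\rceil$ players in our order, and let $V=V^+\cup V^-$. Match $V^+$ to $V^-$ in increasing order of labels. Since $u$ is nonincreasing along our order, $\sum_{j\in V}u_j^2\ge L^2/20$. Since $v\ge0$ on $V^+$ and $v\le0$ on $V^-$, the matched pairs $(j,j')$ satisfy
\begin{equation}\label{Q}
\sum_{(j,j')}\min\{1,(v_j-v_{j'})^2\}\ge\frac12\sum_{j\in V}\min(1,v_j^2)\ge\frac12\Big(\frac L{\sqrt{20}}-1\Big)^2\ge\frac{L^2}{50}.
\end{equation}

Let $X$ be the set of contributors $i\notin V\cup H$ with
\[
|d_i-pn|\le10\Gamma\sqrt n\qquad\text{and}\qquad \big|((A-p\one\one^\top)\varepsilon)_i\big|\le10\Gamma .
\]
By the norm bound, each of these inequalities fails for at most $n/100$ players. Hence $|X|\ge3n/4$. For $i\in X$, the equation $s_i+(As)_i=1$ gives
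\begin{equation}\label{row}
|(Av)_i-\psi(d_i)|\le10\Gamma+1,\qquad\text{where}\quad\psi(t)=\frac{1-\mu-\mu t}{\tau}-p\sum_j\varepsilon_j .
\end{equation}

\emph{Counting.} The points $(\ell_i,-w_i)$ form a chain in a fixed box with sides $O(L\sqrt n)$. They therefore lie on one of $2^{O(L\sqrt n)}$ monotone lattice paths. On a given path, a point is determined by the sum of its coordinates. Thus the path and the vector $\ell-w$ determine both $\ell$ and $w$.

Now $\|\ell\|_1\le(\Gamma L+1)n$ and $\|w\|_1\le Ln$. There are at most $(2e(b+1))^n$ integer vectors with $1$-norm at most $bn$. So the tuple $(\ell,w,H,V^+,V^-,X)$ has at most $(CL)^n$ possible values.

It remains to handle the real parameters $(v_j)_{j\in H}$ and $\psi$. Form the table of the integers $\lfloor\psi(t)-\sum_{j\in H'}v_j\rfloor$, clipped to $[-2n,2n]$, for all $H'\subseteq H$ and all integers $t$ with $|t-pn|\le10\Gamma\sqrt n$. For fixed $L$ there are $e^{o(n)}$ tables. For each tuple and table that arise together from some topology, fix in advance one pair $(\tilde v,\tilde\psi)$ that arises with them. It satisfies \eqref{Q}.

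Suppose that $\g$ yields this tuple and table. Then $\tilde v=v$ off $H$. For $i\in X$, the entry at $(t,H')=(d_i,N_i\cap H)$ lies strictly between $-2n$ and $2n$, by \eqref{row} and $|\sum_{j\notin H}A_{ij}v_j|\le n$. Therefore
\begin{equation}\label{row2}
|(A\tilde v)_i-\tilde\psi(d_i)|\le10\Gamma+2\qquad(i\in X).
\end{equation}

\emph{Probability.} Fix a tuple and a table. Condition on all links except those between $X$ and $V$. The remaining links of distinct players in $X$ are independent. Equation \eqref{ell} confines $d_i$ to at most $\sqrt n/L+1$ values. By Lemma~\ref{ball} and \eqref{Q}, a player in $X$ satisfies both \eqref{ell} and \eqref{row2} with probability at most $C/L^2+e^{-cL^2}\le C/L^2$. The total probability is at most
\[
(CL)^n\,e^{o(n)}\,(C/L^2)^{3n/4}\le\big(C/\sqrt L\big)^n ,
\]
which is below $\eta^n$ if $L$ is large.
\end{proof}

\section{Equilibria with Few Contributors}\label{few}
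Fix $k$ and a set $S$ of $k$ players. Put $U=\mathcal N\setminus S$ and $m=n-k$. For $i\in U$ write
\[
x_i=|N_i\cap S|,\qquad D_i=|N_i\cap U|,\qquad d_i=D_i+x_i .
\]
Fix positive weights $\sigma=(\sigma_j)_{j\in S}$, and let $y_i=\sum_{j\in N_i\cap S}\sigma_j$. Let $F(S,\sigma)$ be the event that
\begin{itemize}
\item $y_i\ge1$ for all $i\in U$,
\item the points $(d_i,y_i)$, $i\in U$, form a chain, and
\item no member of $S$ has a larger degree than a member of $U$.
\end{itemize}
This event occurs whenever $\sigma$, extended by zero, is a monotone equilibrium.

Let $\theta_1<\dots<\theta_l$ be the possible values of $y_i$ that are at least $1$. If there are none, the event is empty. For $0<\beta\le1$, put
\[
\omega_a(\beta)=\E\big[\beta^{x_i-kp}\,1\{y_i=\theta_a\}\big],\qquad \omega(\beta)=\max_a\omega_a(\beta).
\]
By \eqref{lym},
\begin{equation}\label{omega}
\omega(\beta)\le\max_{0\le a\le k}b_k(a)\beta^{a-kp},\qquad\text{and in particular }\ \omega(1)\le M_k .
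\end{equation}

\begin{lemma}\label{upper}
Fix $k$, $\sigma$ and $\beta$, and write $F=F(S,\sigma)$.
\begin{itemize}
\item[(a)] $\Prob(F)\le(\omega(\beta)+o(1))^n$.
\item[(b)] If $kp<1$, then $\Prob(F)^{1/n}\to0$. If $kp=1$, then $\Prob(F)\le(\omega(1)/\sqrt2+o(1))^n$.
\item[(c)] If only one index $a$ maximizes $\omega_a(1)$, then $\Prob(F)\le n^{O(1)}\omega(1)^n$.
\end{itemize}
\end{lemma}
\begin{proof}
On $F$ there are integer thresholds $0=t_0\le t_1\le\dots\le t_l=n$ such that $y_i=\theta_a$ implies $t_{a-1}\le d_i\le t_a$, for all $i\in U$. There are $n^{O(1)}$ choices of thresholds, so we may fix one. For an integer $D\in[0,n]$ put
\[
\varphi(D)=\sum_a\E\big[\beta^{x_i-kp}\,1\{y_i=\theta_a,\ t_{a-1}\le D+x_i\le t_a\}\big].
\]
The function $\varphi$ is bounded. Let $\mathcal T$ be the set of integers within distance $k$ of a threshold. If $D\notin\mathcal T$, then $\varphi(D)=\omega_a(\beta)$ for the index $a$ with $t_{a-1}<D<t_a$. Moreover, $\Prob(D_i\in\mathcal T)=o(1)$.

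(a) Hoeffding's inequality for the number of links in $U$ shows that $\min_iD_i\le pm+m^{3/4}$, except with probability $e^{-cm^{3/2}}$. When this bound and $F$ hold,
\[
\sum_{i\in U}x_i\le k\min_{i\in U}d_i\le kpm+o(n),
\]
so $\prod_i\beta^{x_i-kp}\ge e^{-o(n)}$. The pairs $(x_i,y_i)$ are independent of each other and of the links in $U$. By \eqref{finner}, the probability in question is at most
\[
e^{o(n)}\,\E\prod_{i\in U}\varphi(D_i)\le e^{o(n)}\big(\E\varphi(D_i)^2\big)^{m/2}\le(\omega(\beta)+o(1))^n .
\]
In (b) and (c) we take $\beta=1$. Then neither the exceptional event nor the factor $e^{o(n)}$ is needed.

(b) Every $x_i$ is at least $1$, so some member of $S$ has degree at least $m/k$. Hence $D_i\ge m/k-k$ for all $i\in U$, and we may multiply $\varphi$ by the indicator of this inequality. Its probability tends to $0$ if $kp<1$, and to $1/2$ if $kp=1$.

(c) Let $a$ be the maximizing index, let $\omega=\omega(1)$, and let $\omega'<\omega$ be the next largest value (zero if $l=1$). Let $\mathcal O$ be the complement of $[t_{a-1},t_a]$. Since $\varphi\le1$,
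\[
\varphi^2\le\omega^2-(\omega^2-\omega'^2)1_{\mathcal O}+1_{\mathcal T}.
\]
Apply Lemma~\ref{tail} to the upper tail at $t_a,\dots,t_l$ and to the lower tail at $t_0,\dots,t_{a-1}$. This gives $\Prob(D_i\in\mathcal T)\le o(1)\Prob(D_i\in\mathcal O)+o(1/n)$. Hence $\E\varphi(D_i)^2\le\omega^2+o(1/n)$, and \eqref{finner} completes the proof.
\end{proof}

Now let $|S|=r$, and let $E_S$ be the event $\one_S\in\PNE$. Given the links in $U$, call $\xi\in\{1,\dots,r\}^U$ \emph{compatible} if the points $(D_i+\xi_i,\xi_i)$ form a chain. Then $E_S$ occurs exactly when $S$ contains no link, $x=(x_i)_{i\in U}$ is compatible, and no member of $S$ has a larger degree than a member of $U$.

\begin{lemma}\label{lower}
$P_n(p)\ge(\rho-o(1))^n$. If $p\in\{1/2,2/3\}$, then $P_n(p)\ge c\,2^{n^{1/4}}\rho^n$.
\end{lemma}
\begin{proof}
With probability at least $c$, the set $S$ contains no link and $|D_i-pm|\le m^{2/3}$ for all $i\in U$. Condition on such an outcome. We have $\Prob(x=\xi)=\prod_ib_r(\xi_i)$. Given $x=\xi$, the degree of each member of $S$ is a sum of independent indicators with total mean $\sum_i\xi_i/r$. If $\xi$ is compatible and this mean is at most $pm-m^{3/4}/2$, then $E_S$ occurs with conditional probability $1-o(1)$.

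If $p\le2/3$, take all $\xi_i=1$. The mean is small enough because $rp>1$, and $\Prob(x=\xi)=\rho^m$.

If $p>2/3$, then $r=2$. Take $\xi_i=1$ for the $\lceil2qm+m^{3/4}\rceil$ players with the smallest $D_i$, and $\xi_i=2$ for the rest. Then
\[
\Prob(x=\xi)=(2pq)^{2qm}(p^2)^{(1-2q)m}e^{o(n)}=\rho^ne^{o(n)}.
\]

If $p\in\{1/2,2/3\}$, then $b_r(1)=b_r(2)=\rho$. Among the $\lfloor m/10\rfloor$ players with the largest $D_i$, a set $T$ of at least $n^{1/4}$ players share a value $t$. Take $\xi_i=2$ if $D_i>t$, choose $\xi_i\in\{1,2\}$ freely on $T$, and take $\xi_i=1$ elsewhere. All $2^{|T|}$ choices are compatible and have probability $\rho^m$. Their means are at most $1.1m/r$, which is small enough because $rp\ge4/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Call a probability \emph{negligible} if it is $O(n^{-a}P_n(p))$ for every fixed $a$. Apply Proposition~\ref{bounded} with $\eta=\rho/2$. By Lemma~\ref{lower}, outside an event of negligible probability every basic equilibrium has at most $K$ contributors. By Lemma~\ref{basic}, there are then $O(n^K)$ possible pairs $(S,\sigma)$, and $\sigma$ ranges over a fixed finite list. So it suffices to examine one pair at a time. Let $k=|S|$.

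\medskip\noindent$\bullet$ \textbf{Case 1}: $k<r$.

Here $kp\le1$. If $kp=1$, then $M_k=q^{k-1}$ and
\[
\rho=(1-p^2)M_k\ge\tfrac34M_k>M_k/\sqrt2 .
\]
Whether $kp<1$ or $kp=1$, Lemma~\ref{upper}(b) shows that $\Prob(F(S,\sigma))$ is negligible.

\medskip\noindent$\bullet$ \textbf{Case 2}: $k>r$ and $p\le2/3$.

We have $1<(r+1)p\le2$, with equality on the right only for $p\in\{1/2,2/3\}$. For any other $p$, the only mode of $b_r$ is $1$. Then $\omega(1)\le M_k<M_r=\rho$, and Lemma~\ref{upper}(a) applies.

For $p\in\{1/2,2/3\}$, the only mode of $b_{r+1}$ is $2$, and $M_{r+1}=\rho$. So $\omega(1)<\rho$ if $k>r+1$. If $k=r+1$, then by \eqref{lym} the equality $\omega_a(1)=\rho$ requires every pair in $S$ to have weight $\theta_a$. This holds for at most one $a$. Lemma~\ref{upper}(a) or (c) gives $\Prob(F(S,\sigma))\le n^{O(1)}\rho^n$, which is negligible by Lemma~\ref{lower}.

\medskip\noindent$\bullet$ \textbf{Case 3}: $k>r=2$ and $p>2/3$.

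As a function of $q$, $\log\rho$ has derivative $2\log(2q/p)<0$ on $(0,1/3)$. Hence $\rho>4/9$. We also use that $(1-1/u)^{u-1}$ decreases for $u>1$ and equals $4/9$ at $u=3$.

Suppose $k\le p/q$, and take $\beta=kq/p$. The sequence $b_k(a)\beta^{a-kp}$ is nondecreasing in $a$, so \eqref{omega} gives
\begin{equation}\label{gamma}
\omega(\beta)\le\gamma(k):=p^{kp}(kq)^{kq}.
\end{equation}
The function $\log\gamma$ is convex on $[2,1/q]$. At the endpoints, $\gamma(2)=\rho$ and $\gamma(1/q)=(1-q)^{1/q-1}<4/9$. Hence $\gamma(k)<\rho$.

Suppose $k>p/q$. Then $k\ge k_0:=\lfloor1/q\rfloor\ge3$, and
\[
\omega(1)\le M_{k_0}=k_0q(1-q)^{k_0-1}\le(1-1/k_0)^{k_0-1}\le4/9<\rho .
\]
In both situations $\Prob(F(S,\sigma))$ is negligible by Lemma~\ref{upper}(a).

\medskip\noindent$\bullet$ \textbf{Case 4}: $k=r$, and $\sigma$ is a monotone equilibrium in which two contributors are linked.

Their two efforts sum to at most $1$, so each is below $1$.

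If $p<1/2$, the only mode of $b_r$ is $1$, and the singletons cannot all have weight $\theta_a\ge1$. So \eqref{lym} gives $\omega(1)<\rho$.

If $p=1/2$, then $S$ cannot induce a path with two links, since the equations of the center and of one end would force the other end to exert no effort. So $S$ induces a triangle, with $\omega(1)=1/8$, or a single link, with $\sigma=(a,1-a,1)$ and $\omega(1)=1/4$. Both values are below $\rho=3/8$.

If $p>1/2$, every other player is linked to both contributors, and $\g$ is complete by Lemma~\ref{chain}. In all three situations the probability is negligible.

\medskip
Outside an event of negligible probability, every basic equilibrium therefore has the form $\one_S$ with $|S|=r$. Suppose that two distinct sets $S,S'$ both give monotone equilibria. Then $F(S\cup S',\one_S+\one_{S'})$ occurs, and $r<|S\cup S'|\le2r$. Cases 2 and 3 apply to arbitrary positive weights, so this too has negligible probability. The structural claim follows.

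Finally, $\Prob(E_S)\le(\rho+o(1))^n$ by Lemma~\ref{upper}(a). For $p\le2/3$ take $\beta=1$, and for $p>2/3$ use \eqref{gamma}, which also holds for $k=2$. With Lemma~\ref{lower}, this gives the rate.
\end{proof}

\section{The Count}\label{count}
In this section $p=1/2$, $|S|=3$ and $m=n-3$. Players linked to all three contributors must be near the top of the degree ranking. The next lemma accounts for them.

\begin{lemma}\label{top}
In a uniformly random graph on $N$ vertices, let $\Delta_i$ be the degree of $i$ plus a fixed integer $a_i\in[0,N]$. Call a set $Z$ \emph{near-top} if $\Delta_j\ge\Delta_i-2$ for all $j\in Z$ and $i\notin Z$. Let $R=\sum3^{-|Z|}$, summed over all near-top sets, including the empty set. Then $\E|R-3/2|\to0$ as $N\to\infty$, uniformly in $(a_i)$.
\end{lemma}
\begin{proof}
There is a near-top set of every size, so $R\ge\frac32(1-3^{-N-1})$. It suffices to prove $\E R\le3/2+o(1)$.

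We first treat large sets. Let $g_t$ equal $1$ below $t$, $3/2$ on $\{t,t+1,t+2\}$, and $1/2$ above $t+2$. A near-top set whose least value of $\Delta$ is $t$ contains $\{i:\Delta_i\ge t+3\}$ and is contained in $\{i:\Delta_i\ge t\}$. Hence
\[
\sum_{Z\ne\emptyset\text{ near-top}}2^{-|Z|}\le\sum_{t=0}^{2N}\prod_ig_t(\Delta_i).
\]
By Lemma~\ref{tail},
\[
\E g_t(\Delta_i)^2=1+\tfrac54\Prob(t\le\Delta_i<t+3)-\tfrac34\Prob(\Delta_i\ge t+3)\le1+o(1/N).
\]
By \eqref{finner}, the sum has expectation $O(N)$. So sets with more than $\log^2N$ elements contribute $O(N(2/3)^{\log^2N})=o(1)$ to $\E R$.

Now fix $Z$ of size $z$, with $1\le z\le\log^2N$. For every vertex $i$, put $Y_i=a_i+|N_i\setminus Z|$, and let $\Theta=\max_{i\notin Z}Y_i$. The variables $Y_j$, $j\in Z$, are shifted binomials, independent of each other and of $\Theta$. If $Z$ is near-top, all of them are at least $\Theta-z-2$. If all of them are at least $\Theta+z+1$, then $Z$ is \emph{strictly top}, meaning that $\Delta_j>\Delta_i$ for $j\in Z$ and $i\notin Z$. Conditioning on $\Theta$ and applying Lemma~\ref{tail} with $l=2z+3$ gives
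\[
\Prob(Z\text{ near-top})\le(1+CzN^{-1/3})^z\,\Prob(Z\text{ strictly top})+3^ze^{-cN^{1/3}}.
\]
At most one set of each size is strictly top. So the expected number of near-top sets of size $z$ is at most $1+o(1)$, uniformly in $z$. Summing with weights $3^{-z}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $\lambda=\sqrt{8m/\pi}$. We estimate $\Prob(E_S)$ in five steps.

\medskip\noindent$\bullet$ \textbf{Step 1}: Encoding the compatible vectors.

If $E_S$ occurs and no $x_i$ equals $1$, some contributor has degree at least $2m/3$. Then every $D_i$ is at least $2m/3-3$, an event of probability at most $e^{-cm^2}$, which we ignore. For a compatible $\xi$ with some entry equal to $1$, define
\[
t=\max\{D_i:\xi_i=1\},\qquad T=\{i:\xi_i=1,\ D_i\ge t-1\},\qquad Z=\{i:\xi_i=3\}.
\]
Given the links in $U$, these parameters determine $\xi$. Indeed, off $T\cup Z$, compatibility forces $\xi_i=1$ if $D_i\le t-2$, and $\xi_i=2$ otherwise. The probability that $S$ contains no link and that $x=\xi$ is
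\begin{equation}\label{weight}
\tfrac18\,(3/8)^m\,3^{-|Z|}.
\end{equation}

The parameters satisfy two conditions. The event
\[
\mathcal C_{t,T}=\{D_i\in\{t-1,t\}\text{ for all }i\in T\}
\]
occurs, and $Z$ is near-top for the values $(D_i)_{i\in U\setminus T}$. Let $R_T$ be the sum of $3^{-|Z|}$ over these near-top sets. Then the pair $(t,T)$ contributes to $\Prob(E_S)$ at most
\begin{equation}\label{pair}
\tfrac18\,(3/8)^m\,\E\big[1_{\mathcal C_{t,T}}R_T\big].
\end{equation}
If $|T|\le m/2$, condition on all links that meet $T$ and apply Lemma~\ref{top} to $U\setminus T$. This gives, uniformly,
\begin{equation}\label{R}
\E\big[\,|R_T-3/2|\ \big|\ \mathcal C_{t,T}\big]=o(1).
\end{equation}

\medskip\noindent$\bullet$ \textbf{Step 2}: The probability of $\mathcal C_{t,T}$.

Write $j=|T|$, $N=m-j$ and $h=t-m/2$, and suppose that $1\le j\le m/2$. For $B\sim\Bin(N,1/2)$, let $\pi_N(u)=\Prob(B-N/2\in\{u-\frac12,u+\frac12\})$, where $u+(N+1)/2$ is an integer. Then
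\begin{align}
\pi_N(u)&=\sqrt{8/(\pi N)}\;e^{-2u^2/N+O(1/N)}&&\text{for }u=O(\sqrt N),\label{loc1}\\
\pi_N(u)&\le\sqrt{8/(\pi N)}\;e^{-u^2/(2N)+O(1/N)}&&\text{for all }u.\label{loc2}
\end{align}
The first estimate is Stirling's formula. The second follows from the central value and the bound $\Prob(B=N/2+v+1)\le e^{-(2v+1)/N}\Prob(B=N/2+v)$ for $v\ge0$.

For $i\in T$, put $\zeta_i=|N_i\cap T|-(j-1)/2$. The numbers of neighbors in $U\setminus T$ of the players in $T$ are independent copies of $B$. Therefore
\begin{equation}\label{prod}
\Prob(\mathcal C_{t,T})=\E\prod_{i\in T}\pi_N(h-\zeta_i).
\end{equation}
Let $\bar\zeta$ be the average of the $\zeta_i$. Hoeffding's inequality gives $\Prob(|\bar\zeta|>|h|/2)\le2e^{-h^2/4}$. Also $\sum_i(h-\zeta_i)^2\ge j(h-\bar\zeta)^2$. So \eqref{loc2} and \eqref{prod} yield
\begin{equation}\label{dom}
\binom mj\Prob(\mathcal C_{t,T})\le C\,\frac{\lambda^j}{j!}\,(1-j/m)^{-j/2}\,e^{-jh^2/(8m)}.
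\end{equation}

Fix a large constant $b$. Call $(t,T)$ \emph{central} if
\[
|j-\lambda|\le m^{1/3}\qquad\text{and}\qquad m^{1/5}\le|h|\le bm^{1/4}.
\]
We claim that the non-central pairs contribute at most $(\epsilon_b+o(1))m^{1/4}e^\lambda$ to $\sum_{t,T}\E[1_{\mathcal C_{t,T}}R_T]$, where $\epsilon_b\to0$ as $b\to\infty$.

If $j>m/2$, passing to a subset of $T$ gives $\Prob(\mathcal C_{t,T})\le(C/\sqrt m)^{\lfloor m/2\rfloor}$. Since $R_T\le2^m$, these pairs contribute $o(1)$. For $j\le m/2$, use \eqref{R} and \eqref{dom}. The factor $(1-j/m)^{-j/2}$ is at most $2^{j/2}$, so the range $j>10\lambda$ contributes $o(1)$. For $j\le10\lambda$ this factor is bounded. The Poisson tail bound then shows that the range $|j-\lambda|>m^{1/3}$ contributes $O(me^{\lambda-cm^{1/6}})$. For the remaining $j$, summing the Gaussian factor in \eqref{dom} over the excluded values of $h$ proves the claim.

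Now let $(t,T)$ be central. Since $|\zeta_i|\le j/2=O(\sqrt m)$, estimate \eqref{loc1} applies to every factor in \eqref{prod}. Hence
\[
\Prob(\mathcal C_{t,T})\sim\Big(\frac8{\pi N}\Big)^{j/2}\,\E\exp\Big(-\frac{2jh^2}N+\frac{4h}N\sum_i\zeta_i-\frac2N\sum_i\zeta_i^2\Big).
\]
The sum $\sum_i\zeta_i$ has mean zero and variance $O(m)$. The variables $\zeta_i^2$ are pairwise independent, because by symmetry each is independent of any single link. So $\sum_i\zeta_i^2$ has mean $j(j-1)/4$ and variance $O(m^{3/2})$.

The exponent is nonpositive, and it differs from $-2\lambda h^2/m-j^2/(2m)$ by a quantity that tends to zero in probability. Furthermore,
\[
(m/N)^{j/2}\sim e^{j^2/(2m)},\qquad \binom mj\sim\frac{m^j}{j!}\,e^{-j^2/(2m)},\qquad \frac{j^2}{2m}\to\frac4\pi .
\]
We conclude that, uniformly over central pairs,
\begin{equation}\label{main}
\binom mj\Prob(\mathcal C_{t,T})\sim e^{-4/\pi}\,\frac{\lambda^j}{j!}\,e^{-2\lambda h^2/m}.
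\end{equation}

\medskip\noindent$\bullet$ \textbf{Step 3}: Typical degrees.

For a central pair, call the graph on $U$ \emph{typical} if
\begin{itemize}
\item[(T1)] $D_i=t$ for some $i\in T$;
\item[(T2)] $|D_i-m/2|\le m^{0.6}$ for all $i\in U$;
\item[(T3)] the number of players with $D_i>t$, and the number with $D_i\ge t-1$, are both within $2m^{0.6}$ of $m/2-h\sqrt{2m/\pi}$.
\end{itemize}
We show that, given $\mathcal C_{t,T}$, the graph is typical with probability $1-o(1)$, uniformly.

Condition also on the links inside $T$. The values $D_i$, $i\in T$, are then independent, and each equals $t$ with probability $1/2+o(1)$. This gives (T1).

Condition on these values as well. The neighborhoods in $U\setminus T$ of the players in $T$ are now independent uniform subsets, of prescribed sizes $N/2+O(\sqrt m)$. For $i\in U\setminus T$, put $a_i=|N_i\cap T|$. Then $\sum_i(a_i-j/2)=O(m)$. Each $a_i$ is a sum of $j$ independent indicators with total mean $j/2+O(1)$. So, with probability $1-o(1)$, all $|a_i-j/2|$ are at most $m^{0.3}$.

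Fix such links. The graph on $U\setminus T$ is still uniform, so Hoeffding's inequality gives (T2). The Berry--Esseen inequality gives, for $i\in U\setminus T$,
\[
\Prob(D_i>t)=\tfrac12-\sqrt{2/(\pi m)}\,(h-a_i+j/2)+O(m^{-1/2}),
\]
and the same estimate for $\Prob(D_i\ge t-1)$. Both counts in (T3) therefore have mean $m/2-h\sqrt{2m/\pi}+O(\sqrt m)$. By \eqref{finner} and Hoeffding's lemma, each centered count has moment generating function at most $e^{\theta^2m/4}$ at $\theta$. A deviation above $m^{0.6}$ thus has probability at most $2e^{-m^{0.2}}$. This gives (T3).

\medskip\noindent$\bullet$ \textbf{Step 4}: The sign of $h$.

Let $(t,T)$ be central with $h<0$, and let the graph on $U$ be typical. A compatible vector with these parameters has $\xi_i\ge2$ whenever $D_i>t$. By (T3), $\sum_i\xi_i\ge3m/2+cm^{0.7}$. Some contributor then has degree at least $m/2+cm^{0.7}$, and by (T2) the event $E_S$ fails. So only atypical graphs count in \eqref{pair}. By \eqref{R} and Step 3, the pair contributes $o(1)(3/8)^m\Prob(\mathcal C_{t,T})$.

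Now let $(t,T)$ be central with $h>0$. Suppose that $\mathcal C_{t,T}$ occurs and that the graph on $U$ is typical. For each integer $z\in[0,\log m]$, let $Z$ consist of the $z$ players with the largest $D_i$, with ties broken by label. They have $D_i>t$ by (T3). Set
\[
\xi_i=1\ \text{ if } i\in T\text{ or }D_i\le t-2,\qquad \xi_i=3\ \text{ if }i\in Z,\qquad\xi_i=2\ \text{ otherwise}.
\]
This vector is compatible, and by (T1) its parameters are $(t,T,Z)$. Suppose that $S$ contains no link and $x=\xi$. By (T3) and Hoeffding's inequality, with probability $1-o(1)$ each member of $S$ has degree
\begin{equation}\label{deg}
\tfrac13\sum_i\xi_i+O(m^{0.6})=\frac m2-\frac h3\sqrt{\frac{2m}\pi}+O(m^{0.6}).
\end{equation}
By (T2), this is strictly below every degree in $U$, so $E_S$ occurs. Sum \eqref{weight} over $z$. The outcomes just constructed have total probability
\[
\tfrac18\,(3/8)^m\big(\tfrac32+o(1)\big)\Prob(\mathcal C_{t,T}),
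\]
which matches the upper bound given by \eqref{pair} and \eqref{R}.

\medskip\noindent$\bullet$ \textbf{Step 5}: Summation.

Sum \eqref{main} over the central values of $j$ and of $h>0$. Let $m\to\infty$ and then $b\to\infty$. Since
\[
\sum_{h>0}e^{-2\lambda h^2/m}\sim\frac12\sqrt{\frac{\pi m}{2\lambda}}=2^{-9/4}\pi^{3/4}m^{1/4},
\]
we obtain
\[
\Prob(E_S)\sim\tfrac18\cdot\tfrac32\cdot2^{-9/4}\pi^{3/4}e^{-4/\pi}\,m^{1/4}(3/8)^me^{\lambda}.
\]

In the outcomes constructed in Step 4, $S$ consists of the three players with strictly smallest degrees. These outcomes are therefore disjoint for different sets $S$. Together with Theorem~\ref{thm1} and the union bound, this gives $P_n(1/2)\sim\binom n3\Prob(E_S)$. Substituting $m=n-3$ yields the stated formula.

The same outcomes make up all of $P_n(1/2)$, apart from a fraction that tends to zero as $n\to\infty$ and then $b\to\infty$. Among them, the pair $(h,z)$ has weight asymptotically proportional to $e^{-2\lambda h^2/m}3^{-z}$, with $h>0$. Part (i) follows from this and (T3). Moreover, $h/m^{1/4}$ converges in distribution to $\frac12(\pi/8)^{1/4}|\chi|$. Part (ii) now follows from (T2) and \eqref{deg}.
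\end{proof}

\section{Conclusion/Discussion}\label{end}
At any fixed link probability, a monotone equilibrium exists only with exponentially small probability. When one exists, the equilibrium with this property is almost always unique and is sustained by $\lfloor1/p\rfloor+1$ players. Three features of this answer deserve comment.
\begin{itemize}
\item It does not depend on $f$ or $\mathbf c$. By Lemma~\ref{chain}, the existence of a monotone equilibrium is a property of the topology alone.
\item The rate $\rho$ jumps at $p=1/2,1/3,1/4,\dots$, where the number of contributors changes. For example, $\rho=3/8$ at $p=1/2$, whereas $\rho$ tends to $1/2$ as $p$ decreases to $1/2$.
\item In the typical case at $p=1/2$, most comparisons between payoffs that the condition requires are ties or differ by a single step. All players earn either $f(\delta)$ or $f(2\delta)$, apart from a number that is bounded in probability.
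\end{itemize}

Our results are asymptotic and require $p$ to be fixed. They describe almost all members of the class left open by Kakhbod and Teneketzis (2011), but they give no test for an individual topology. We do not know whether the number of contributors remains close to $1/p$ when $p$ tends to zero with $n$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em}
\item Bramoull\'e, Y. and R. Kranton (2007), ``Public Goods in Networks'', \emph{Journal of Economic Theory} 135, 478--494.
\item Cook, N. A. (2017), ``On the Singularity of Adjacency Matrices for Random Regular Digraphs'', \emph{Probability Theory and Related Fields} 167, 143--200.
\item Erd\H{o}s, P. (1945), ``On a Lemma of Littlewood and Offord'', \emph{Bulletin of the American Mathematical Society} 51, 898--902.
\item Erd\H{o}s, P., D. J. Kleitman and B. L. Rothschild (1976), ``Asymptotic Enumeration of $K_n$-free Graphs'', \emph{Atti dei Convegni Lincei} 17, Tomo II, 19--27.
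\item Finner, H. (1992), ``A Generalization of H\"older's Inequality and Some Probability Inequalities'', \emph{Annals of Probability} 20, 1893--1901.
\item Galeotti, A., S. Goyal, M. O. Jackson, F. Vega-Redondo and L. Yariv (2010), ``Network Games'', \emph{Review of Economic Studies} 77, 218--244.
\item Goyal, S. (2007), \emph{Connections: An Introduction to the Economics of Networks}, Princeton University Press.
\item Kakhbod, A. and D. Teneketzis (2011), ``Games on Social Networks: On a Problem Posed by Goyal'', \emph{Economics Bulletin} 31(3), 2177--2184. arXiv:1001.3896.
\item Lubell, D. (1966), ``A Short Proof of Sperner's Lemma'', \emph{Journal of Combinatorial Theory} 1, 299.
\item Pandit, P. and A. A. Kulkarni (2018), ``Refinement of the Equilibrium of Public Goods Games over Networks: Efficiency and Effort of Specialized Equilibria'', \emph{Journal of Mathematical Economics} 79. arXiv:1607.02037.
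\item Rudelson, M. and R. Vershynin (2008), ``The Littlewood--Offord Problem and Invertibility of Random Matrices'', \emph{Advances in Mathematics} 218, 600--633.
\end{list}

\end{document}
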